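# Polynomial optimality of expand-and-sparsify representation among data-oblivious covers, for rotation-invariant classes at fixed accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The *expand-and-sparsify* (EaS) classifier projects a point of $\mathcal S^{d-1}$ onto $m$ random directions, keeps the $k$ largest coordinates, and averages the labels stored in these $k$ units. It is minimax-optimal in fixed dimension, but so are many other rules. We compare it, in every dimension $d\ge3$, with all rules that average weights in $[0,1]$ over a cover chosen independently of the data and give empty regions a common weight. These include histograms and purely random forests. Let $\mathcal F$ be a rotation-invariant class of Hölder conditional probability functions. Suppose one such rule estimates every member of $\mathcal F$ to $L_1$ error $\varepsilon$ from $n_0$ samples, under every input distribution. We prove that EaS then reaches error $8\varepsilon$ with $m/k$ and sample size polynomial in $n_0$. The degree of the polynomial depends only on $\varepsilon$ and the Hölder parameters. We also show that the logarithm of the optimal sample size equals, up to constants depending on the same parameters and a constant factor in accuracy, the signal-to-noise ratio needed to evaluate members of $\mathcal F$ from one Gaussian-corrupted input.

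## 1 Introduction

A large family of non-parametric methods fixes a collection of regions before seeing any data. Each region stores the average label of the training points inside it, and the prediction at $x$ averages these values over the regions containing $x$. Histograms, purely random forests and ensembles of hash tables differ only in how the regions are drawn.

The expand-and-sparsify (EaS) representation, a model of the olfactory circuit of the fly (Dasgupta et al. [2017], Dasgupta and Tosh [2020]), gives one way to draw them. Each of $m$ units has a random direction $\theta_j$. Its *response region* consists of the points $x$ for which $\theta_j\cdot x$ is among the $k$ largest projections. Sinha [2024] proved that the resulting classifier, Algorithm 1 below, is universally consistent and minimax-optimal when $\eta(x)=\Pr(y=1|x)$ is Hölder continuous.

That result puts EaS on a par with histograms in fixed dimension. Its bound is vacuous unless $m/k$ is exponential in $d$, and in high dimension the choice of regions matters a great deal. One could hope to do far better with regions designed for the targets at hand, for example through a deep random network or a code built for quadratic functions. We show that, at fixed accuracy and for rotation-invariant classes, such designs gain at most a polynomial factor. The class may depend on $d$, and the competing regions may be arbitrary measurable sets.

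Our contributions, all for $d\ge3$, are as follows.

- **An oracle inequality.** Take any randomly rotated, data-independent code with $M$ non-negative units of total activity at most one, and any readout with weights in $[0,1]$. On every distribution, Algorithm 1 competes with the performance of this code on slightly perturbed inputs once $m/k\ge M^{O(1)}$. The exponent depends only on the accuracy and the size of the perturbation (Theorem 3.6).

- **Polynomial optimality.** Let $\mathcal F$ be a rotation-invariant class of $(L,\beta)$-Hölder functions, with $L\ge1$ and $\beta\le1$. Suppose a data-oblivious cover rule of any width has $L_1$ error $\varepsilon$ on $\mathcal F$ from $n_0$ samples, under every input distribution. Then Algorithm 1 has error $8\varepsilon$ with $m/k$ and $n$ of size $(n_0/\varepsilon)^{O(\varepsilon^{-2}(L/\varepsilon)^{6/\beta})}$. Against partitions, the same holds for the excess classification risk (Theorem 4.3).

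- **A characterization of the optimum.** For such classes and fixed accuracy, the optimal sample size is exponential in the signal-to-noise ratio at which $\eta(x)$ can be estimated from $x$ plus Gaussian noise (Theorem 4.4).

- **Consequences.** Algorithm 1 learns norm-bounded sums of multi-index functions at a dimension-free logarithmic rate, on a class where nearest neighbors need $e^{\Omega(d)}$ samples. For rank-$r$ projection quadratics with $r\le d/2$, the optimal oblivious sample size at small fixed accuracy is $e^{\Theta(\sqrt r)}$. A partition adapted to the input distribution needs only $\mathrm{poly}(d)$ labels, so obliviousness cannot be dropped (Section 5).

Section 2 reviews related work. Section 3 develops the oracle inequality, Section 4 the optimality theorems and Section 5 the examples. Section 6 discusses limitations. Full proofs are in the Appendix, arranged by section.

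## 2 Related work

Local averaging goes back to Stone [1977]; see Devroye et al. [1996]. For data-independent forests, Biau et al. [2008] prove consistency and Mourtada et al. [2020] prove minimax rates. For EaS, Dasgupta and Tosh [2020] prove approximation bounds, Sinha [2024] treats classification, and Sinha and Tosh [2026] treat density and mode estimation. These results each analyze a given construction on a smoothness class, and the EaS bounds for data-independent directions depend on $d$. Asghari et al. [2026] compare random and learned expansions empirically. We know of no earlier result that compares one code with all oblivious codes, class by class.

The closest ideas come from communication complexity. For the vector-in-subspace problem, Raz [1999] sends the index of the best aligned of many public random vectors, which is winner-take-all with $k=1$. Lower bounds for that problem were proved by Klartag and Regev [2011], and tight bounds are given by Mantri [2026] (one-way) and Wang [2026]. Hadar and Shayevitz [2019] use the same device to estimate Gaussian correlations, and Hadar et al. [2019] prove it optimal for a scalar correlation. Those optimality results concern particular functions, whereas ours covers every Hölder function and its rotations. Our use of hypercontractivity to control one cell of a code follows Gavinsky et al. [2007] and Klartag and Regev [2011]. The additional step here bounds the derivatives of all orders at an arbitrary input, which turns a code into an estimator of small variance.

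Estimating functionals in Gaussian noise is a classical subject (Ibragimov et al. [1986], Koltchinskii and Zhilova [2021]), and Theorem 4.4 connects it to EaS. Dimension-free learning through random projection is due to Arriaga and Vempala [2006]. Cattaneo et al. [2024] obtain logarithmic rates for sums of ridge functions with oblique trees fitted to the labels. The failure of nearest neighbors in high dimension is well known (Hall et al. [2005], Cérou and Guyader [2006]).

## 3 Algorithm 1 and oblivious codes

Throughout, $d\ge3$, $\sigma$ is the uniform probability measure on $\mathcal S^{d-1}$, and $C,c$ denote positive absolute constants. The pair $(x,y)\in\mathcal S^{d-1}\times\{0,1\}$ has marginal $\mu$, conditional probability $\eta$ and Bayes risk $L^*$. All random objects and training procedures are assumed jointly measurable.

> **Algorithm 1** (Sinha [2024]). Input: an i.i.d. training set $D_n$, integers $m>2k$, and a test point $x$.
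>
> 1. Draw $\Theta=(\theta_1,\dots,\theta_m)$ i.i.d. from $\sigma$. Let $C_j$ be the set of points for which $\theta_j$ gives one of the $k$ largest projections, with ties broken by index.
> 2. Let $\hat\eta_j$ be the mean training label in $C_j$, or $0$ if $C_j$ has no training point.
> 3. Set $\hat\eta(x)=\frac1k\sum_{j:x\in C_j}\hat\eta_j$ and return $g(x)=\mathbb I[\hat\eta(x)\ge1/2]$.

Expectations include $\Theta$, $D_n$ and the test point. We write $\lambda=\ln(m/2k)$. The standard plug-in inequality (Devroye et al. [1996], Theorem 2.2) gives
$$\Pr(g(x)\ne y)-L^*\le2\,\mathbb E|\hat\eta(x)-\eta(x)|. \tag{1}$$

We next describe the competitors.

**Definition 3.1.** An *oblivious predictor of width $M$* is a random function
$$F(x)=\sum_{j=1}^Mb_j\,\varphi_j(Ux).$$
The code $\varphi=(\varphi_1,\dots,\varphi_M)$ consists of random non-negative functions on $\mathcal S^{d-1}$ with $\sum_j\varphi_j\le1$. The matrix $U$ is Haar distributed on $O(d)$ and independent of $\varphi$. The weights $b\in[0,1]^M$ may depend on $\varphi$, $U$, the distribution and any amount of training data. The triple $(\varphi,U,b)$ is independent of the test pair and of the perturbation defined below.

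A code whose law is already rotation-invariant has this form. For $0<\delta\le1/2$, the *perturbed input* $\tilde x$ is drawn, given $(x,y)$, from the Poisson kernel
$$\frac{1-\rho^2}{\|\tilde x-\rho x\|^d}\,\sigma(d\tilde x),\qquad\rho=1-\delta .$$
Its mean is $\rho x$, so $\mathbb E\|\tilde x-x\|^2=2\delta$ in every dimension. The *mean response* of $F$ is
$$h(x)=\mathbb E[F(\tilde x)\mid x].$$

### 3.1 Reduction to one active unit

Let $J$ be uniform among the $k$ indices with $x\in C_J$. Label averaging does nearly as well as any way of decoding $\theta_J$.

**Lemma 3.2.** *For every measurable $\Psi:\mathcal S^{d-1}\to[0,1]$,*
$$\mathbb E|\hat\eta(x)-\eta(x)|\le\min\Big\{2\,\mathbb E|\Psi(\theta_J)-\eta(x)|,\ \big(\mathbb E|\Psi(\theta_J)-\eta(x)|^2\big)^{1/2}\Big\}+\sqrt{\frac m{kn}}.$$
*If $k=1$, then also $\Pr(g(x)\ne y)\le\mathbb E|\Psi(\theta_J)-y|+2\sqrt{m/n}$.*

The term $\sqrt{m/(kn)}$ is the estimation error found in Lemma 3.8 of Sinha [2024].

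### 3.2 An active unit is a noisy observation of the input

**Definition 3.3.** A random vector $Z\in\mathbb R^d$ is an *observation of $x\in\mathcal S^{d-1}$ with noise level $\kappa$* if its law is invariant under the orthogonal maps fixing $x$, and
$$\mathbb E\min\Big\{1,\ (Z\cdot x-1)^2+\frac{\|Z-(Z\cdot x)x\|^2}{d-1}\Big\}\le\kappa^2 .$$

The noise is measured per coordinate, so $\|Z-x\|$ may be very large. For a standard Gaussian vector $G$, the vector $x+G/\sqrt t$ has noise level $\sqrt{2/t}$.

**Lemma 3.4.** *There is $a=a(d,m,k)>0$ such that, for every fixed $x$, the vector $\theta_J/a$ is an observation of $x$ with noise level $\sqrt{6/\lambda}$.*

### 3.3 Decoding an arbitrary code from one observation

The next lemma is the main technical step. It says that the mean response of any code of width $M$ can be computed from one observation whose noise level is of order $1/\sqrt{\ln M}$.

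**Lemma 3.5.** *Let $h$ be the mean response of an oblivious predictor of width $M$, and let $0<\varepsilon,\delta\le1/2$. There is a measurable $\Psi:\mathbb R^d\to[0,1]$ such that, for every $x\in\mathcal S^{d-1}$ and every observation $Z$ of $x$ with noise level $\kappa$,*
$$\big(\mathbb E(\Psi(Z)-h(x))^2\big)^{1/2}\le\varepsilon+C\kappa\sqrt{\frac{\ln(M/\varepsilon)}{\delta^3}}.$$

***Sketch of proof:*** We approximate $h$ by a harmonic polynomial of degree $N\approx\ln(M/\varepsilon)/\delta$ and evaluate this polynomial at a multiple of $Z$, typically far outside the unit ball. To bound the error, we expand it in harmonics transverse to the axis through $x$. Averaging over the rotations that fix $x$ gains a factor of roughly $d^{-\nu/2}$ on the component of degree $\nu$, which cancels the size of the noise.

The remaining dependence on the code is through $\sum_j\|\varphi_j\|_p\le M^{p-1}$, so we work with $p$ close to $1$. The transverse expansion also requires values at complex points of the axis. These are controlled by the analyticity of the Poisson semigroup on $L_p$ in a sector of angle about $\sqrt{p-1}$. This square root is what gives a polynomial bound on $m/k$.

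Applying Lemma 3.5 with $\varepsilon/4$ to the observation of Lemma 3.4, and substituting in Lemma 3.2, gives the main result of this section.

**Theorem 3.6.** *Let $0<\varepsilon,\delta\le1/2$, and let $F$ be an oblivious predictor of width $M$ with mean response $h$. Suppose that*
$$\ln\frac m{2k}\ge\frac{C\ln(M/\varepsilon)}{\varepsilon^2\delta^3}.$$
*Then, for every distribution of $(x,y)$,*
$$\mathbb E|\hat\eta(x)-\eta(x)|\le2\,\mathbb E|h(x)-\eta(x)|+\varepsilon+\sqrt{\frac m{kn}}.$$
*If $k=1$, then also*
$$\Pr(g(x)\ne y)\le\mathbb E|F(\tilde x)-y|+\varepsilon+2\sqrt{\frac mn}.$$

*Remark* 3.7. No smoothness of $\eta$ is assumed. By Jensen's inequality, $\mathbb E|h(x)-\eta(x)|\le\mathbb E|F(\tilde x)-\eta(x)|$. When $F$ is a classifier, $\mathbb E|F(\tilde x)-y|$ is its error probability on perturbed inputs. The decoder $\Psi$ appears only in the analysis, so Algorithm 1 needs no knowledge of the competitor beyond its width.

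## 4 Optimality of Algorithm 1

Fix $L\ge1$ and $0<\beta\le1$. In this section $\mathcal F$ is a class of functions $\eta:\mathcal S^{d-1}\to[0,1]$ satisfying $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$. We assume it is *rotation-invariant*: $\eta\circ U\in\mathcal F$ for all $\eta\in\mathcal F$ and $U\in O(d)$. For example, $\mathcal F$ may consist of the rotations of a single function. For $0<\varepsilon\le1/2$, put
$$\Gamma=\varepsilon^{-2}(L/\varepsilon)^{6/\beta}.$$

### 4.1 Comparison with all oblivious covers

**Definition 4.1.** An *oblivious cover rule* has a fixed integer $k'\ge1$. Independently of the data, it draws a countable family of measurable regions $B_j\subset\mathcal S^{d-1}$ such that every point lies in exactly $k'$ of them. Using the training set, it assigns weights $w_j\in[0,1]$ in any way, except that all regions with no training point receive a common weight $w_\emptyset\in[0,1]$. Its estimate is
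$$\hat f(x)=\frac1{k'}\sum_{j:x\in B_j}w_j .$$

Algorithm 1 is such a rule, and so is a data-independent forest of $k'$ trees. The number of regions is unrestricted and the rule may be designed for $\mathcal F$. We first show that its sample size limits its effective width.

**Lemma 4.2.** *Consider an oblivious cover rule trained on $n_0$ points, and let $M=\lceil4n_0/\varepsilon^2\rceil$. There is a random partition with indicators $\varphi_1,\dots,\varphi_M$, built from the cover and independent randomness, and there are data-dependent weights $b\in[0,1]^M$, such that for every $x$,*
$$\Big|\mathbb E\Big[\sum_jb_j\varphi_j(x)\ \Big|\ \text{cover},\ \text{training set},\ \text{weights } w\Big]-\hat f(x)\Big|\le\varepsilon .$$

Combining this lemma with Theorem 3.6 gives our main theorem.

**Theorem 4.3.** *Let $n_0\ge1$, and run Algorithm 1 with*
$$\frac mk\ge\Big(\frac{n_0}\varepsilon\Big)^{C\Gamma}\qquad\text{and}\qquad n\ge\frac m{k\varepsilon^2}.$$

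*(i) Suppose some oblivious cover rule with $n_0$ samples has $\mathbb E|\hat f(x)-\eta(x)|\le\varepsilon$ for every $\mu$ and every $\eta\in\mathcal F$. Then, for every $\mu$ and every $\eta\in\mathcal F$,*
$$\mathbb E|\hat\eta(x)-\eta(x)|\le8\varepsilon\qquad\text{and}\qquad\Pr(g(x)\ne y)-L^*\le16\varepsilon .$$

*(ii) Suppose some oblivious cover rule with $k'=1$, weights in $\{0,1\}$ and $n_0$ samples has excess classification risk at most $\varepsilon$ for every $\mu$ and every $\eta\in\mathcal F$. Then Algorithm 1 with $k=1$ has excess risk at most $7\varepsilon$ for every $\mu$ and every $\eta\in\mathcal F$.*

### 4.2 The optimal sample size

Let $N_{\mathcal F}(\varepsilon)$ be the least $n_0\ge1$ for which the hypothesis of Theorem 4.3(i) holds. Let $t_{\mathcal F}(\varepsilon)$ be the infimum of the $t>0$ with the following property: for every $\mu$ and every $\eta\in\mathcal F$, some measurable $\Psi:\mathbb R^d\to[0,1]$ satisfies
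$$\mathbb E\big|\Psi(x+G/\sqrt t)-\eta(x)\big|\le\varepsilon,\qquad x\sim\mu,\ G\sim N(0,I_d)\text{ independent}.$$
The second quantity involves no learning, since $\Psi$ may depend on $\mu$ and $\eta$.

**Theorem 4.4.** *For $0<\varepsilon\le1/2$,*
$$t_{\mathcal F}(4\varepsilon)\le C\Gamma\ln\frac{N_{\mathcal F}(\varepsilon)}\varepsilon\qquad\text{and}\qquad\ln N_{\mathcal F}(10\varepsilon)\le C\Gamma\Big(t_{\mathcal F}(\varepsilon)+\ln\frac1\varepsilon\Big).$$
*The second bound is attained by Algorithm 1.*

*Remark* 4.5. The same argument applies to communication. Suppose Alice holds $x$ and Bob holds $\eta\in\mathcal F$. Suppose also that a one-way public-coin protocol with $s$ bits lets Bob output a number in $[0,1]$ with expected distance at most $\varepsilon$ from $\eta(x)$, on every input pair. Take $\delta=\frac12(\varepsilon/L)^{2/\beta}$ and run the protocol on $(U\tilde x,\eta\circ U^{-1})$. This gives an oblivious predictor of width $2^s$ with $|h-\eta|\le2\varepsilon$ everywhere. By Lemmas 3.4 and 3.5, the protocol of Raz [1999] then has error $3\varepsilon$ with $O(\Gamma(s+\ln\frac1\varepsilon))$ bits. At fixed $\varepsilon,L,\beta$ it is therefore optimal for every such problem, up to constant factors in length and accuracy.

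## 5 Examples and separations

The first example follows directly from Lemmas 3.2 and 3.4.

**Corollary 5.1.** *Suppose $\eta(x)=\sum_lf_l(W_lx)$ is a finite sum, where $W_l$ is a matrix, $f_l$ is $L_l$-Lipschitz on its whole Euclidean domain, and $\sum_lL_l\|W_l\|_F\le B$ for some $B\ge1$. Then, for every $\mu$,*
$$\mathbb E|\hat\eta(x)-\eta(x)|\le B\sqrt{\frac6{\ln(m/2k)}}+\sqrt{\frac m{kn}}.$$
*With $m/k\asymp\sqrt n$, the excess risk is $O(B/\sqrt{\ln n})$, uniformly in $d$.*

This class contains two-layer networks with bounded path norm. It also contains the $L$-Lipschitz functions of $r$ orthonormal directions, with $B=L\sqrt r$. Nearest neighbors and kernel smoothers have no such guarantee, and the logarithmic rate cannot be improved by local averaging.

**Proposition 5.2.** *Consider estimates $\sum_iv_iy_i$, where $v_i\ge0$, $\sum_iv_i\le1$, and the $v_i$ depend on $x,x_1,\dots,x_n$ and independent randomness only.*

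*(i) For every $d\ge3$ there is a distribution as in Corollary 5.1, with $B=2$ and $L^*=0$, such that the following holds. If the weights sum to one and are non-increasing in $\|x_i-x\|$, the plug-in classifier has error at least $\frac14-\frac n2e^{-(d-1)/18}$.*

*(ii) Let $d=\lceil8\ln(4n)\rceil$ and $\mu=\sigma$. Every such estimate has $L_1$ error at least $c/\sqrt{\ln(4n)}$ for some $\eta(x)=(1+u\cdot x)/2$ with $\|u\|=1$.*

The next example lies strictly between dimension-free and exponential in $d$. Let $\mathcal Q_r$ consist of the functions $x\mapsto\|\Pi_Hx\|^2$, where $\Pi_H$ is the orthogonal projection onto an $r$-dimensional subspace $H$.

**Corollary 5.3.** *For $0<\varepsilon\le1/10$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all $1\le r\le d/2$,*
$$c_\varepsilon\sqrt r-C_\varepsilon\le\ln N_{\mathcal Q_r}(\varepsilon)\le C_\varepsilon\sqrt r .$$
*The upper bound is attained by Algorithm 1.*

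The exponent $\sqrt r$ is the one known from the vector-in-subspace problem. It disappears when the regions may depend on the input distribution.

**Proposition 5.4.** *For every $\mu$ and $\varepsilon>0$ there is a partition with at most $d^{1/(2\varepsilon^2)}$ cells, chosen from $\mu$ and $\varepsilon$ alone, with the following property. For every $\eta(x)=x^\top Qx$ with $0\preceq Q\preceq I$, its histogram estimate has $L_1$ error at most $2\varepsilon$ once $n\ge\varepsilon^{-2}d^{1/(2\varepsilon^2)}$.*

## 6 Conclusions, limitations and future work

At fixed accuracy, random directions followed by winner-take-all are polynomially optimal among oblivious cover rules, simultaneously for all rotation-invariant Hölder classes. The optimal sample size is determined by a Gaussian estimation problem. A super-polynomial improvement must therefore leave this family of rules, for instance by adapting the regions to the data, and Proposition 5.4 shows that such an improvement exists.

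The results have several limitations.

- The exponent $\Gamma$ is large, and we do not know its correct dependence on $\varepsilon$. When $d$ is fixed and $\varepsilon\to0$, the bound of Sinha [2024] is the relevant one.
- The comparison does not cover readouts with unbounded weights, or the data-dependent thresholds in the second algorithm of that paper.
- For competitors with $k'>1$, we assume an accurate estimate of $\eta$ and not merely an accurate classifier.
- We do not claim that EaS is the only code with this optimality property, and we report no experiments.

Two questions remain for future work. One is to find the sharp exponent. The other is whether EaS with directions learned from unlabeled data can match Proposition 5.4.

## A Various proofs from sections 3.1 and 3.2

In the Appendix, $D=d-1$.

### A.1 Proof of Lemma 3.2

Condition on $\Theta$. Then $\Pr(J=j)=\mu(C_j)/k$, and given $J=j$ the point $x$ has law $\mu$ conditioned on $C_j$. Write $\bar\eta_j=\mathbb E[\eta(x)\mid x\in C_j]$, ignoring null regions.

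Let $n_j$ be the number of training points in $C_j$. Given $n_j$, their labels are i.i.d. Bernoulli with mean $\bar\eta_j$. The mean of $(\hat\eta_j-\bar\eta_j)^2$ is therefore at most $1/(4n_j)$ if $n_j\ge1$, and at most $1$ if $n_j=0$. Both bounds are at most $1/(n_j+1)$. Since $n_j$ is binomial, $\mathbb E[1/(n_j+1)]\le1/(n\mu(C_j))$. Hence
$$\mathbb E(\hat\eta_J-\bar\eta_J)^2\le\frac m{kn}. \tag{2}$$

The estimate $\hat\eta(x)$ is the average of $\hat\eta_J$ over $J$, so
$$\mathbb E|\hat\eta(x)-\eta(x)|\le\mathbb E|\bar\eta_J-\eta(x)|+\sqrt{m/(kn)}.$$
Now $\bar\eta_J=\mathbb E[\eta(x)\mid J,\Theta]$, and $\Psi(\theta_J)$ is a function of $(J,\Theta)$. The $L_2$ bound follows because conditional expectation minimizes squared error. The $L_1$ bound follows from the triangle inequality and $\mathbb E|\bar\eta_J-\Psi(\theta_J)|\le\mathbb E|\eta(x)-\Psi(\theta_J)|$.

For $k=1$, apply (1) to the pair $(J,y)$. Its Bayes risk is $\mathbb E\min\{\bar\eta_J,1-\bar\eta_J\}\le\mathbb E|\Psi(\theta_J)-y|$, and (2) bounds the excess by $2\sqrt{m/n}$. ∎

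### A.2 Proof of Lemma 3.4

Invariance under the stabilizer of $x$ is clear. Put
$$\mathrm{cap}(s)=\sigma\{\theta:\theta\cdot x\ge s\},\qquad\Lambda(s)=-\ln(2\,\mathrm{cap}(s)).$$
The density of $\theta\cdot x$ is proportional to $(1-s^2)^{(d-3)/2}$, which is log-concave. Hence $\Lambda$ is convex and increasing, with $\Lambda(0)=0$. Define $a\in(0,1)$ by $\mathrm{cap}(a)=k/m$, so that $\Lambda(a)=\lambda$. We may assume $\lambda>6$, since otherwise the bound is trivial.

Let $\alpha=\theta_J\cdot x$ and $\Delta=\Lambda(\alpha)-\lambda$. The variable $T=\mathrm{cap}(\alpha)=e^{-\Delta}k/m$ is chosen uniformly among the $k$ smallest of $m$ independent uniform variables. Thus $\Pr(T<u)\le mu/k$ and $\mathbb ET\le k/m$. It follows that $\Pr(\Delta>v)\le e^{-v}$ and $\Pr(\Delta<-v)\le e^{-v}$ for $v\ge0$. Consequently
$$\mathbb E|\Delta|\le2,\qquad\mathbb E\Delta^2\le4,\qquad\Pr(\alpha<0)\le e^{-\lambda}.$$

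On $\{\alpha\ge0\}$, the monotonicity of $\Lambda(s)/s$ gives $|\alpha/a-1|\le|\Delta|/\lambda$. On the same event, $1-\alpha^2\le1-a^2+2a^2|\alpha/a-1|$. Since $D\ge2$,
$$\Big(\frac\alpha a-1\Big)^2+\frac{1-\alpha^2}{Da^2}\le\frac{\Delta^2}{\lambda^2}+\frac{|\Delta|}\lambda+\frac{1-a^2}{Da^2}.$$

It remains to bound the last term. Let $\bar\Phi$ be the standard normal tail, and let $v^2=Da^2/(1-a^2)$. Write $\theta$ as a normalized Gaussian vector and apply Jensen's inequality to the convex function $u\mapsto\bar\Phi(v\sqrt u)$. This gives
$$\mathrm{cap}(a)=\mathbb E\,\bar\Phi\Big(v\sqrt{\chi^2_D/D}\Big)\ge\bar\Phi(v)\ge\int_0^\infty\frac{e^{-v^2-u^2}}{\sqrt{2\pi}}\,du=\frac{e^{-v^2}}{2\sqrt2}.$$
Hence $v^2\ge\lambda-\ln\sqrt2$. The expectation in Definition 3.3 is therefore at most
$$e^{-\lambda}+\frac4{\lambda^2}+\frac2\lambda+\frac1{\lambda-\ln\sqrt2}\le\frac6\lambda .\qquad∎$$

## B Proof of Lemma 3.5

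### B.1 Facts about spherical harmonics

Functions in this section may be complex valued, and $\|\cdot\|_p$ is the norm of $L_p(\sigma)$. We identify a finite sum of spherical harmonics with the harmonic polynomial that extends it.

Write $f_\ell$ for the component of $f$ of degree $\ell$, and set $P_\zeta f=\sum_\ell\zeta^\ell f_\ell$. For $0\le\zeta<1$ this is the Poisson integral. Thus $\tau\mapsto P_{e^{-\tau}}$ is a symmetric Markov semigroup. For a harmonic polynomial, $P_\zeta f$ is defined for all $\zeta\in\mathbb C$, and $P_\zeta f(z)=f(\zeta z)$.

We use two published results.

**Lemma B.1** (Duoandikoetxea [1987]). *A spherical harmonic $Y$ of degree $\nu$ satisfies $\|Y\|_{p'}\le(p'-1)^{\nu/2}\|Y\|_2$ for $p'\ge2$. By duality, $\|f_\nu\|_2\le(p-1)^{-\nu/2}\|f\|_p$ for $1<p\le2$.*

**Lemma B.2** (Liskevich and Perel'muter [1995]; see also Kriegler [2011]). *For $1<p<\infty$, a symmetric Markov semigroup extends to an analytic semigroup of contractions on complex $L_p$ in the sector $|\arg\tau|<\arccos|1-2/p|$.*

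For $1<p<2$ the tangent of this angle is $2\sqrt{p-1}/(2-p)$. Hence, for $1<p\le2$,
$$\|P_{e^{-\tau}}f\|_p\le\|f\|_p\qquad\text{if }\ \mathrm{Re}\,\tau>0\ \text{ and }\ |\mathrm{Im}\,\tau|\le\sqrt{p-1}\,\mathrm{Re}\,\tau. \tag{3}$$

Fix a unit vector $e$. Let $\mathcal H_\nu$ be the space of homogeneous harmonic polynomials of degree $\nu$ on $e^\perp\cong\mathbb R^D$. We equip polynomials with the Gaussian norm $|Y|^2=\mathbb E|Y(G)|^2$. If $Y$ is homogeneous of degree $\nu$ on $\mathbb R^r$, then
$$|Y|^2=r(r+2)\cdots(r+2\nu-2)\,\|Y\|^2_{L_2(\mathcal S^{r-1})}. \tag{4}$$
The stabilizer $O(D)$ of $e$ acts irreducibly on $\mathcal H_\nu$, and $\dim\mathcal H_\nu\ge\binom{D+\nu-2}\nu$. Since $d+2l\le3(D-1+l)$ for every $l\ge0$,
$$\frac{d(d+2)\cdots(d+2\nu-2)}{\dim\mathcal H_\nu}\le3^\nu\nu!\le(3\nu)^\nu, \tag{5}$$
with the convention $0^0=1$.

Let $\xi_\nu$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{D+2\nu}$. For $Y\in\mathcal H_\nu$ and $\ell\ge\nu$, consider
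$$se+v\ \longmapsto\ Y(v)\,\mathbb E\big(s+\mathrm i\|v\|\xi_\nu\big)^{\ell-\nu},\qquad s\in\mathbb R,\ v\in e^\perp .$$
This is a homogeneous polynomial of degree $\ell$, and it is harmonic. Indeed, the second factor, viewed as a function $R(s,r)$ with $r=\|v\|$, is an average of harmonic functions on $\mathbb R^{1+D+2\nu}$. It therefore solves $R_{ss}+R_{rr}+(D+2\nu-1)R_r/r=0$, which is exactly the condition for the product to be harmonic on $\mathbb R^d$.

Terms with different $\nu$ are orthogonal on every sphere in $e^\perp$ centered at the origin. The dimension of the degree-$\ell$ harmonics on $\mathbb R^d$ is $\sum_{\nu\le\ell}\dim\mathcal H_\nu$. Hence every harmonic polynomial $f$ is a unique finite sum of such terms, with coefficients $Y_{\ell,\nu}\in\mathcal H_\nu$. Define the $\mathcal H_\nu$-valued polynomial
$$A_\nu[f](s)=\sum_{\ell\ge\nu}s^{\ell-\nu}\,Y_{\ell,\nu},\qquad s\in\mathbb C .$$
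The definition gives
$$f(se+v)=\sum_\nu\mathbb E\,A_\nu[f]\big(s+\mathrm i\|v\|\xi_\nu\big)(v), \tag{6}$$
$$A_\nu[P_\zeta f](s)=\zeta^\nu A_\nu[f](\zeta s),\qquad A_\nu[f\circ V](s)=A_\nu[f](s)\circ V\quad(V\in O(D)). \tag{7}$$

For real $s$, let $Q$ be the degree-$\nu$ Taylor term of $z\mapsto f(se+z)$. It is harmonic and homogeneous. By (6), the $\mathcal H_\nu$ component of $Q|_{e^\perp}$ is $A_\nu[f](s)$, because all other contributions are divisible by $\|v\|^2$. So $A_\nu[f](s)$ is the term of index $(\nu,\nu)$ in the expansion of $Q$. By orthogonality,
$$|A_\nu[f](s)|\le|Q|. \tag{8}$$

### B.2 Bounding the contribution of one unit

**Lemma B.3.** *Let $f$ be a harmonic polynomial, let $b:O(d)\to[0,1]$ be measurable, and put $Tf(z)=\int b(U)f(Uz)\,dU$. For $0\le s<1$ and $1<p\le2$,*
$$|A_\nu[Tf](s)|\le\Big(\frac{3\nu}{(1-s)^2(p-1)}\Big)^{\nu/2}\|f\|_p .$$

*Proof.* Take $Y\in\mathcal H_\nu$ with $|Y|=1$. We use $|b|\le1$ and replace $U$ by $UV$, with $V$ Haar distributed on $O(D)$. Then (7), Cauchy–Schwarz in $V$ and Schur orthogonality give
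$$|\langle A_\nu[Tf](s),Y\rangle|\le\iint\big|\langle A_\nu[f\circ U](s)\circ V,Y\rangle\big|\,dV\,dU\le\frac{\int|A_\nu[f\circ U](s)|\,dU}{\sqrt{\dim\mathcal H_\nu}}.$$

Let $Q_U$ be the degree-$\nu$ Taylor term of $f\circ U$ at $se$, and let $r=1-s$. Then $r^\nu Q_U$ is the degree-$\nu$ component of the function $f_U(\omega)=f(U(se+r\omega))$ on $\mathcal S^{d-1}$. By (8), (4), (5) and Lemma B.1,
$$\frac{|A_\nu[f\circ U](s)|}{\sqrt{\dim\mathcal H_\nu}}\le(3\nu)^{\nu/2}\|Q_U\|_2\le\Big(\frac{3\nu}{r^2(p-1)}\Big)^{\nu/2}\|f_U\|_p .$$

Finally, $\|se+r\omega\|\le1$, so
$$\int\|f_U\|_p^p\,dU=\int\big\|P_{\|se+r\omega\|}f\big\|_p^p\,\sigma(d\omega)\le\|f\|_p^p .$$
Jensen's inequality completes the proof. ∎

### B.3 Construction of the decoder

Set
$$\gamma=1-\sqrt{1-\delta}\in[\delta/2,1/2],\qquad N=\Big\lceil\frac{\ln(M/\varepsilon)}\gamma\Big\rceil,\qquad K=\frac{\sqrt N}\gamma .$$
Then $1\le K\le4\sqrt{\ln(M/\varepsilon)/\delta^3}$. Replacing $b_j$ by its conditional expectation given $(\varphi,U)$ leaves $h$ unchanged. We then have
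$$h(x)=\mathbb E_\varphi\sum_j\int b_j(\varphi,U)\,(P_{(1-\gamma)^2}\varphi_j)(Ux)\,dU .$$

Let $\psi_j$ be the truncation of $P_{1-\gamma}\varphi_j$ to degrees at most $N$. It satisfies $\|\psi_j-P_{1-\gamma}\varphi_j\|_2\le e^{-\gamma N}\le\varepsilon/M$. Also $\|\varphi_j\|_p\le(\int\varphi_j\,d\sigma)^{1/p}$, and these integrals sum to at most one. By concavity, for $1<p\le2$,
$$\sum_j\|\psi_j\|_p\le M^{1-1/p}+\varepsilon\le2e^{N(p-1)}. \tag{9}$$

Define the real harmonic polynomial of degree at most $N$
$$q(z)=\mathbb E_\varphi\sum_j\int b_j(\varphi,U)\,\psi_j(Uz)\,dU .$$
For every $x\in\mathcal S^{d-1}$,
$$|q((1-\gamma)x)-h(x)|\le\mathbb E_\varphi\sum_j\|P_{1-\gamma}(\psi_j-P_{1-\gamma}\varphi_j)\|_1\le\varepsilon. \tag{10}$$
The decoder $\Psi(z)$ is $q((1-\gamma)z)$ clipped to $[0,1]$. It does not depend on the axis $e$.

**Lemma B.4.** *For every axis $e$, every $0\le\nu\le N$ and every $w\in\mathbb C$,*
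$$|A_\nu[q](1-\gamma+w)|\le6\,(22K)^\nu e^{72K^2|w|^2}, \tag{11}$$
$$|A_0[q](1-\gamma+w)-A_0[q](1-\gamma)|\le300\,K|w|\,e^{72K^2|w|^2}. \tag{12}$$

*Proof.* Put $s_1=1-\gamma/2$. The operator $P_\zeta$ commutes with rotations. So (7) and Lemma B.3 give, for $\zeta\ne0$ and $1<p\le2$,
$$|A_\nu[q](\zeta s_1)|\le|\zeta|^{-\nu}\Big(\frac{12\nu}{\gamma^2(p-1)}\Big)^{\nu/2}\,\mathbb E_\varphi\sum_j\|P_\zeta\psi_j\|_p. \tag{13}$$
Write $s=1-\gamma+w$ and $u=|w|/\gamma$, so that $Nu^2=K^2|w|^2$.

**Case 1: $u\le1/8$.** Let $\zeta=s/s_1=e^{-\tau}$, with the principal logarithm. We have $|s|\le1-7\gamma/8$ and $\mathrm{Re}\,s\ge7/16$. Therefore
$$\mathrm{Re}\,\tau\ge3\gamma/8,\qquad|\mathrm{Im}\,\tau|\le16|w|/7\le7u\,\mathrm{Re}\,\tau,\qquad|\zeta|\ge7/16 .$$
Choose $p-1=\max\{49u^2,\ \max(\nu,1)/N\}$, which is at most $1$. Then (3) applies and $\nu/(p-1)\le N$. By (9), the right side of (13) is at most
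$$(16/7)^\nu(12K^2)^{\nu/2}\cdot2e^{49Nu^2+\nu+1}\le6\,(22K)^\nu e^{49K^2|w|^2}.$$

**Case 2: $u>1/8$.** By the maximum principle, it suffices to bound $|A_\nu[q]|$ on the circle of radius $s_1+|w|$, which encloses $s$. On this circle $1\le|\zeta|\le1+2|w|$. Take $p=2$ and use $\|P_\zeta\psi_j\|_2\le|\zeta|^N\|\psi_j\|_2$. By (9), the right side of (13) is at most $2(12K^2)^{\nu/2}e^{N(1+2|w|)}$. Since $1+2|w|\le1+u\le72u^2$, this proves (11).

For (12), the left side is at most $12e^{72K^2|w|^2}$ by (11). This suffices when $|w|\ge1/(9K)$. For smaller $|w|$, divide the difference by $w$ and apply the maximum principle on $|w|\le1/(9K)$. The quotient is at most $108e^{8/9}K\le300K$. ∎

### B.4 Bounding the decoding error

Take $e=x$. By invariance, $Z=\alpha e+R\omega$, where $\omega$ is uniform on the unit sphere of $e^\perp$ and independent of $(\alpha,R)$. Condition on $(\alpha,R)$ and put
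$$\kappa_0^2=(\alpha-1)^2+R^2/D,\qquad w_\nu=(1-\gamma)(\alpha-1+\mathrm iR\xi_\nu).$$
Note that $A_0[q](1-\gamma)=q((1-\gamma)e)$. We expand by (6), use orthogonality in $\omega$, and apply (4) with $r=D$ and Jensen's inequality. This gives
$$
\begin{aligned}
\mathbb E_\omega\big(q((1-\gamma)Z)-q((1-\gamma)e)\big)^2
&\le\mathbb E\big|A_0[q](1-\gamma+w_0)-A_0[q](1-\gamma)\big|^2\\
&\quad+\sum_{\nu=1}^N\Big(\frac{R^2}D\Big)^\nu\,\mathbb E\big|A_\nu[q](1-\gamma+w_\nu)\big|^2 .
\end{aligned}\tag{14}
$$

The even moments of $\xi_\nu$ are at most those of $G_1/\sqrt D$, where $G_1$ is standard normal. So every moment of $|w_\nu|^2$ is at most the corresponding moment of $\kappa_0^2(1+G_1^2)$.

Suppose first that $K\kappa_0\le1/50$. Gaussian integration then gives
$$\mathbb Ee^{144K^2|w_\nu|^2}\le2,\qquad\mathbb E\,|w_0|^2e^{144K^2|w_0|^2}\le3\kappa_0^2 .$$
By Lemma B.4, the right side of (14) is at most
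$$3\,(300K\kappa_0)^2+72\sum_{\nu\ge1}(22K\kappa_0)^{2\nu}\le(600K\kappa_0)^2 .$$
Clipping does not increase the distance to $h(x)\in[0,1]$. Together with (10), this gives
$$\big(\mathbb E_\omega(\Psi(Z)-h(x))^2\big)^{1/2}\le\varepsilon+600K\min\{1,\kappa_0\}.$$

If $K\kappa_0>1/50$, the same inequality holds because its right side exceeds $1$. Taking the $L_2$ norm over $(\alpha,R)$ yields the bound $\varepsilon+600K\kappa$, which proves Lemma 3.5. ∎

### B.5 Proof of Theorem 3.6

Apply Lemma 3.5 with $\varepsilon/4$ to $Z=\theta_J/a$, and note that $\ln(4M/\varepsilon)\le3\ln(M/\varepsilon)$. By Lemma 3.4 and the assumption on $\lambda$, we obtain $\mathbb E|\Psi(\theta_J/a)-h(x)|\le\varepsilon/2$.

Both claims now follow from Lemma 3.2 and the triangle inequality. The second also uses $\mathbb E|h(x)-y|=\mathbb E|F(\tilde x)-y|$, which holds because $|f-y|$ is affine in $f\in[0,1]$ for each $y\in\{0,1\}$. ∎

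## C Various proofs from section 4

### C.1 Proof of Lemma 4.2

We use min-wise hashing (Broder [1997]). Give each region an independent standard exponential priority and an independent uniform bucket in $\{1,\dots,M\}$. Let $I(x)$ be the region of least priority containing $x$, and let $\varphi_j(x)$ indicate that $I(x)$ has bucket $j$. Since $I(x)$ is uniform among the $k'$ regions containing $x$, the conditional mean of $w_{I(x)}$ is $\hat f(x)$.

Put $v=\ln(2/\varepsilon)$. Call a region *retained* if it contains a training point and has priority at most $v/k'$. At most $n_0k'$ regions contain a training point, so the expected number retained is at most $n_0v$. Let $b_j$ be the weight of the first retained region in bucket $j$, or $w_\emptyset$ if there is none.

We have $\sum_jb_j\varphi_j(x)=w_{I(x)}$ unless one of two events occurs.

- The priority of $I(x)$ exceeds $v/k'$. This has probability $e^{-v}=\varepsilon/2$.
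- A retained region other than $I(x)$ shares its bucket. Buckets are independent of priorities, so this has probability at most $n_0v/M\le\varepsilon/2$.

All weights lie in $[0,1]$, and the claim follows. ∎

### C.2 Proof of Theorem 4.3

Fix $\mu$ and $\eta\in\mathcal F$, and take $\delta=\frac12(\varepsilon/L)^{2/\beta}$. By Jensen's inequality,
$$\mathbb E|\eta(\tilde x)-\eta(x)|\le L(2\delta)^{\beta/2}=\varepsilon. \tag{15}$$
Let $\tilde\mu$ be the law of $\tilde x$. Draw a Haar matrix $U$. Train the competing rule on $n_0$ fresh samples whose inputs have the law of $U\tilde x$ and whose conditional probability is $\eta\circ U^{-1}$. For each $U$, this problem is covered by the hypothesis.

Apply Lemma 4.2 and set $F(x)=\sum_jb_j\varphi_j(Ux)$. The code $\varphi$ is independent of $U$, so $F$ is an oblivious predictor of width $M=\lceil4n_0/\varepsilon^2\rceil$. We have $\ln(M/\varepsilon)\le6\ln(n_0/\varepsilon)$ and $\varepsilon^{-2}\delta^{-3}=8\Gamma$. Thus the assumption on $m/k$ implies that of Theorem 3.6.

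(i) By Lemma 4.2, the hypothesis and (15),
$$\mathbb E|h(x)-\eta(x)|\le\varepsilon+\mathbb E|\hat f(U\tilde x)-\eta(\tilde x)|+\mathbb E|\eta(\tilde x)-\eta(x)|\le3\varepsilon. \tag{16}$$
Theorem 3.6 gives error at most $6\varepsilon+\varepsilon+\varepsilon$, and (1) gives the excess risk.

(ii) We have
$$\mathbb E|F(\tilde x)-y|=\mathbb E\big[\eta(x)(1-F(\tilde x))+(1-\eta(x))F(\tilde x)\big].$$
By Lemma 4.2, replacing $F(\tilde x)$ by $\hat f(U\tilde x)$ changes this by at most $\varepsilon$. By (15), replacing $\eta(x)$ by $\eta(\tilde x)$ changes it by at most another $\varepsilon$. The resulting expression is the competitor's risk on the rotated problem.

By hypothesis, that risk exceeds the Bayes risk of $(\tilde\mu,\eta)$ by at most $\varepsilon$. By (15), this Bayes risk is at most $L^*+\varepsilon$. So $\mathbb E|F(\tilde x)-y|\le L^*+4\varepsilon$, and Theorem 3.6 adds at most $3\varepsilon$. ∎

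### C.3 Proof of Theorem 4.4

For the first inequality, take $n_0=N_{\mathcal F}(\varepsilon)$ and the function $h$ of (16). The observation $x+G/\sqrt t$ has noise level $\sqrt{2/t}$. When $t=C\Gamma\ln(n_0/\varepsilon)$, Lemma 3.5 with $\varepsilon/2$ gives a decoder within $\varepsilon$ of $h$. Its total error is at most $4\varepsilon$.

For the second inequality, we turn a Gaussian estimator into a code by rejection sampling, as in Harsha et al. [2010]. Choose an admissible $t\le t_{\mathcal F}(\varepsilon)+1$. Fix $\mu$ and $\eta\in\mathcal F$, take $\delta$ as in (15), and let $\Psi$ be an estimator for $(\tilde\mu,\eta)$. Set
$$B=e^t/\varepsilon,\qquad M=\lceil2B\ln(1/\varepsilon)\rceil,\qquad\ell_x(G)=e^{\sqrt t\,G\cdot x-t/2},\qquad\pi_x(G)=\min\{1,\ell_x(G)/B\}.$$
Here $\ell_x$ is the density of $N(\sqrt t\,x,I_d)$ with respect to $N(0,I_d)$. With independent standard Gaussian vectors $G_1,\dots,G_M$, define
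$$\varphi_j(x)=\pi_x(G_j)\prod_{l<j}(1-\pi_x(G_l)),\qquad b_j=\Psi(U^\top G_j/\sqrt t).$$
This is an oblivious predictor $F$, and the vectors $U^\top G_j$ are again independent standard Gaussians.

Since $\mathbb E\ell_x^2=e^t$, we have $\mathbb E\min\{\ell_x,B\}\ge1-\varepsilon$. So $\bar\pi=\mathbb E\pi_x(G)$ lies in $[(1-\varepsilon)/B,\,1/B]$, and $(1-\bar\pi)^M\le\varepsilon$. For fixed $x$,
$$\mathbb EF(x)=\frac{1-(1-\bar\pi)^M}{\bar\pi B}\ \mathbb E\big[\min\{\ell_x(G),B\}\,\Psi(G/\sqrt t)\big].$$
The density against which $\Psi$ is integrated here has mass at most one. Both this density and $\ell_x$ dominate $(1-\varepsilon)\min\{\ell_x,B\}$, which has mass at least $1-2\varepsilon$. Hence
$$|\mathbb EF(x)-\mathbb E\Psi(x+G/\sqrt t)|\le2\varepsilon .$$

Applying this at $\tilde x$ and using (15) gives $\mathbb E|h(x)-\eta(x)|\le4\varepsilon$. Also $\ln(M/\varepsilon)\le C(t_{\mathcal F}(\varepsilon)+\ln\frac1\varepsilon)$. Take $k=1$, the least $m$ allowed by Theorem 3.6, and $n=\lceil m/\varepsilon^2\rceil$. These choices do not depend on $\mu$ or $\eta$, and Algorithm 1 has error at most $10\varepsilon$. ∎

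## D Various proofs from section 5

### D.1 Proof of Corollary 5.1

Let $Z=\theta_J/a$, and let $\Psi(z)$ be $\sum_lf_l(W_lz)$ clipped to $[0,1]$. In the notation of Section B.4,
$$\mathbb E_\omega\|W_l(Z-x)\|^2\le\|W_l\|_F^2\,\kappa_0^2 .$$
By Minkowski's inequality, the conditional $L_2$ error of $\Psi(Z)$ is at most $\min\{1,B\kappa_0\}\le B\min\{1,\kappa_0\}$. Lemmas 3.4 and 3.2 give the bound, and (1) gives the excess risk. ∎

### D.2 Proof of Proposition 5.2

We use the cap bound $\Pr(\omega_1\ge s)\le e^{-rs^2/2}$, valid for $s\ge0$ and $\omega$ uniform on $\mathcal S^{r-1}$.

(i) Let $\eta(x)=\max\{0,2e\cdot x-1\}$. Let $\mu$ put mass $1/2$ at $e$ and spread mass $1/2$ uniformly over $\{x:e\cdot x=1/2\}$. The label is $1$ at $e$ and $0$ elsewhere.

Take a test point $x\ne e$. A training point $x_i\ne e$ satisfies $x\cdot x_i=\frac14+\frac34\,\omega\cdot\omega_i$, with $\omega,\omega_i$ independent and uniform on $\mathcal S^{d-2}$. It is strictly farther from $x$ than $e$ is, except with probability $e^{-(d-1)/18}$.

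With probability at least $1/2$, at least half the training points equal $e$. If these copies are also strictly closest to $x$, they carry weight at least $1/2$, and $x$ is misclassified. A union bound gives the claim.

(ii) With probability at least $3/4$, every $x_i$ has $x\cdot x_i<1/2$. On this event $\bar x=\sum_iv_ix_i$ satisfies $\|\bar x-x\|\ge1/2$.

Given the inputs and the weights, the biases for the targets indexed by $u$ and $-u$ differ by $u\cdot(\bar x-x)$. Averaged over uniform $u$, the $L_1$ error is therefore at least $\frac12\mathbb E|u\cdot(\bar x-x)|\ge c/\sqrt d$. ∎

### D.3 Proof of Corollary 5.3

The class $\mathcal Q_r$ is rotation-invariant and $2$-Lipschitz, so Theorem 4.4 applies.

For $Z=x+G/\sqrt t$, the estimate $\|\Pi_HZ\|^2-r/t$ is unbiased, with variance at most $4/t+2r/t^2$. After clipping, this gives $t_{\mathcal Q_r}(\varepsilon)\le8\sqrt r/\varepsilon^2$ for every $\varepsilon\le1/2$, and the upper bound follows.

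For the lower bound, let $H'\perp H$ also have dimension $r$. Let $\mu$ be the equal mixture of the uniform measures on the unit spheres of $H$ and $H'$. For either component, the $\chi^2$ divergence of the law of $\sqrt t\,x+G$ from $N(0,I_d)$ is
$$\mathbb Ee^{t\,x\cdot x'}-1\le e^{t^2/(2r)}-1,$$
where $x,x'$ are independent draws from that component. If $t\le\sqrt r/10$, the two laws are within total variation distance $0.08$ of each other.

Since $\eta=1$ on one component and $\eta=0$ on the other, every estimator has error at least $0.46$. Thus $t_{\mathcal Q_r}(4\varepsilon)\ge\sqrt r/10$ for $\varepsilon\le1/10$. ∎

### D.4 Proof of Proposition 5.4

We use a matrix entropy potential, as in the learning of quantum states (Aaronson et al. [2018]). For a cell $S$ of positive measure, let $\Sigma_S=\mathbb E[xx^\top\mid x\in S]$. This matrix is positive semidefinite with trace one. Give a partition the potential
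$$-\sum_S\mu(S)\,\mathrm{tr}(\Sigma_S\ln\Sigma_S)\in[0,\ln d].$$

Start from the trivial partition. Suppose some $\eta(x)=x^\top Qx$ with $0\preceq Q\preceq I$ has $\mathbb E|\eta(x)-\bar\eta_{S(x)}|>\varepsilon$, where $\bar\eta_S=\mathrm{tr}(Q\Sigma_S)$ and $S(x)$ is the cell of $x$. Split each cell $S$ according to whether $\eta(x)>\bar\eta_S$.

For a new cell $S'$ with parent $S$, write $\mathrm{KL}(\Sigma_{S'}\|\Sigma_S)=\mathrm{tr}\,\Sigma_{S'}(\ln\Sigma_{S'}-\ln\Sigma_S)$. The quantum Pinsker inequality (Wilde [2017]) bounds this below by half the squared trace norm of $\Sigma_{S'}-\Sigma_S$, and hence by $2(\bar\eta_{S'}-\bar\eta_S)^2$. The potential therefore decreases by
$$\sum_{S'}\mu(S')\,\mathrm{KL}(\Sigma_{S'}\|\Sigma_S)\ge2\Big(\sum_{S'}\mu(S')\,|\bar\eta_{S'}-\bar\eta_S|\Big)^2=2\big(\mathbb E|\eta(x)-\bar\eta_{S(x)}|\big)^2>2\varepsilon^2 .$$
The equality holds because $\eta-\bar\eta_S$ has constant sign on each $S'$.

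The process stops within $\ln d/(2\varepsilon^2)$ rounds, leaving at most $d^{1/(2\varepsilon^2)}$ cells. Every admissible $\eta$ is then within $\varepsilon$ of its cell averages in $L_1(\mu)$. The argument for (2) bounds the estimation error by $\varepsilon$ at the stated sample size. ∎
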